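# A FINITE PROOF THAT HILBERT MIXTURE WASSERSTEIN IS A METRIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hilbert Mixture Wasserstein (HMW) compares Gaussian mixtures by ordering their components and matching cumulative weights. The main theorem about it states that every canonical ordering produces a metric. We prove this theorem, for arbitrary dimensions, component counts, and real weights, using finite sums and the Euclidean triangle inequality. Any three mixtures can be written with one common weight vector, after which HMW is an ordinary distance between three vectors. The same step gives the sparse coupling behind the upper bound on mixture Wasserstein. We also shorten the proof that HMW has a strictly finer topology. Our metric proof needs less background than the known function-space proof, but it is a finite form of the same embedding idea and has comparable length.

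## 1 INTRODUCTION

Mixture Wasserstein (MW) compares two Gaussian mixtures through an optimal coupling of their components (Chen et al., 2019; Delon & Desolneux, 2020). Anonymous (2027), called the source paper below, replaces this optimization with an ordered matching and a Euclidean cost on means and Cholesky factors. Its Theorem 1, the only theorem stated in its main text, says that the resulting HMW distance is a metric. We look for the most elementary proof of this statement.

The simplest earlier argument we know represents each measure by a function in $L^2$. Pushing forward a reference measure recovers the original measure, so the representation is injective and the $L^2$ distance pulls back to a metric. The source paper takes this route. It also underlies the Monge embedding (Mérigot et al., 2020, Section 2) and the Knothe–Rosenblatt distance (Beiglböck et al., 2023, Section 1.3). The closest predecessor of HMW is the Hilbert curve projection distance, which is a metric dominating the Wasserstein distance (Li et al., 2024, Theorem 1).

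Another route begins with equal weights, where ordered matching compares lists entry by entry. For a related sliced distance, Liu et al. (2024) pass from equal weights to rational weights, and then to real weights by approximation in total variation. The source paper records a finite Euclidean formula for equal weights and a common component count in its equation (5).

We observe that this finite case already proves the full theorem. The weights need only be *shared* by the mixtures under comparison, and merging their cumulative weights achieves this exactly. The merging device is classical. For two measures it is the northwest-corner rule (Peyré & Cuturi, 2019, Section 3.4.2), and we apply it to three. This removes both the function space of the first route and the limit of the second.

The topological result rests on the known impossibility of ordering planar point sets continuously (Zhang et al., 2020; Wagstaff et al., 2022; Dym et al., 2024). Wagstaff et al. and the source paper both rotate a pair of points until the two exchange places. We keep that idea and shorten the step from it to a convergent sequence of mixtures.

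## 2 PROBLEM AND NOTATION

### 2.1 Gaussian mixture transport

Fix $d\ge1$, and let $\mathcal G_d^+$ be the set of Gaussians on $\mathbb R^d$ with positive definite covariance. A *mixture* is a finitely supported probability measure on $\mathcal G_d^+$. We write

$$\mathcal P=\sum_{i=1}^K a_i\delta_{G_i},\qquad \mathcal Q=\sum_{j=1}^M b_j\delta_{F_j},$$

with positive weights and distinct atoms in each sum. For $G=\mathcal N(\mu,\Sigma)$ and $F=\mathcal N(\nu,\Lambda)$, the Bures–Wasserstein cost and the MW distance $D$ are given by

$$c_{\rm BW}(G,F)=\|\mu-\nu\|^2+\operatorname{tr}\Big(\Sigma+\Lambda-2(\Sigma^{1/2}\Lambda\Sigma^{1/2})^{1/2}\Big),$$

$$D^2(\mathcal P,\mathcal Q)=\min_{\pi\in\Pi(a,b)}\sum_{ij}\pi_{ij}\,c_{\rm BW}(G_i,F_j).$$

Here $\Pi(a,b)$ consists of the nonnegative matrices with row sums $a$ and column sums $b$.

We use two published facts, neither of which enters the proof of Theorem 1. The function $d_{\rm BW}=\sqrt{c_{\rm BW}}$ is the 2-Wasserstein distance between Gaussians, and hence a metric on $\mathcal G_d^+$ (Dowson & Landau, 1982). The function $D$ is a metric on mixtures (Chen et al., 2019; Delon & Desolneux, 2020).

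### 2.2 Features and canonical orders

Fix coordinates, and let $L_\Sigma$ be the Cholesky factor of $\Sigma$ with positive diagonal. The feature vector $\Phi(G)\in\mathbb R^p$, with $p=d+d(d+1)/2$, lists $\mu$ and the lower-triangular entries of $L_\Sigma$. The map $\Phi$ is injective because $\Sigma=L_\Sigma L_\Sigma^{\mathsf T}$. Put $c_\Phi(G,F)=\|\Phi(G)-\Phi(F)\|^2$.

A *canonical ordering* is any rule that lists the atoms of each mixture in an order depending only on that measure. The source paper's Hilbert sort is one example. Fix such a rule and index atoms in its order.

The cumulative weights $A_i=a_1+\dots+a_i$, with $A_0=0$, assign the interval $I_i=(A_{i-1},A_i]$ to $G_i$. The intervals $J_j$ of $\mathcal Q$ are defined in the same way. Let $Z_{\mathcal P}$ be the step function equal to $\Phi(G_i)$ on $I_i$. The HMW distance $U\ge0$ is defined by

$$U^2(\mathcal P,\mathcal Q)=\int_0^1\|Z_{\mathcal P}(u)-Z_{\mathcal Q}(u)\|^2\,du. \tag{1}$$

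The integrand is a step function, so (1) is a finite sum of lengths times values. The source paper also considers the ordered plan and its Bures–Wasserstein cost,

$$\pi^{\rm H}_{ij}=|I_i\cap J_j|,\qquad V^2(\mathcal P,\mathcal Q)=\sum_{ij}\pi^{\rm H}_{ij}\,c_{\rm BW}(G_i,F_j).$$

## 3 COMMON WEIGHTS

Given finitely many mixtures, cut $(0,1]$ at all their cumulative weights. Call the resulting half-open intervals *cells*, and let $w_1,\dots,w_m>0$ be their lengths. For each mixture $\mathcal P$ in the family, let $\mathcal P[k]$ be the atom whose interval contains cell $k$, and set

$$z_{\mathcal P}=\big(\sqrt{w_1}\,\Phi(\mathcal P[1]),\ \dots,\ \sqrt{w_m}\,\Phi(\mathcal P[m])\big)\in\mathbb R^{mp}. \tag{2}$$

Table 1 gives an example. Atoms may now repeat within a row, but all rows carry the same weights.

**Table 1:** Three ordered mixtures after cutting at $1/3$, $1/2$, and $3/4$.

| Mixture | $w_1=1/3$ | $w_2=1/6$ | $w_3=1/4$ | $w_4=1/4$ |
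|---|---|---|---|---|
| $\frac12\delta_{G_1}+\frac12\delta_{G_2}$ | $G_1$ | $G_1$ | $G_2$ | $G_2$ |
| $\frac13\delta_{F_1}+\frac23\delta_{F_2}$ | $F_1$ | $F_2$ | $F_2$ | $F_2$ |
| $\frac34\delta_{H_1}+\frac14\delta_{H_2}$ | $H_1$ | $H_1$ | $H_1$ | $H_2$ |

## 4 METRIC GEOMETRY AND COMPARISON WITH MW

Appendix A proves the three statements below without invoking any result of the source paper.

### 4.1 Metric representation

**Theorem 1 (Metric property).** *For every $d\ge1$ and every canonical ordering, $U$ is a metric on the finitely supported probability measures on $\mathcal G_d^+$.*

With common weights, $U(\mathcal P,\mathcal Q)$ is the Euclidean distance from $z_{\mathcal P}$ to $z_{\mathcal Q}$, and each vector determines its mixture. The vectors depend on the chosen family. This is harmless because no metric axiom involves more than three points.

### 4.2 Upper bound and topology

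**Proposition 2 (Ordered plan and upper bound).** *The plan $\pi^{\rm H}$ belongs to $\Pi(a,b)$, and at most $K+M-1$ of its entries are nonzero. Moreover, $D\le V\le U$, and $V$ is a metric.*

The columns of Table 1 are the matched atoms, so the marginals and the sparsity can be read from the cells. The next result shows that the inequality $D\le U$ has no converse.

**Proposition 3 (A jump at a fixed mixture).** *For every $d\ge1$, every canonical ordering, and every $r>0$, there are mixtures $\mathcal Q_n$ and $\mathcal Q_\star$, each with two atoms of weight $1/2$, such that*

$$D(\mathcal Q_n,\mathcal Q_\star)\to0,\qquad U(\mathcal Q_n,\mathcal Q_\star)=V(\mathcal Q_n,\mathcal Q_\star)\to2r.$$

*Hence $U$ and $V$ induce strictly finer topologies than $D$.*

The sequence and its limit form a $D$-compact set. Even on this set, no estimate $U\le\omega(D)$ can hold with $\omega(t)\to0$ as $t\to0$. This recovers the source paper's Remark 11.

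## 5 DISCUSSION AND CONCLUSION

Table 2 lists what each proof uses.

**Table 2:** Ingredients of the proofs.

| Claim | Source paper | This note |
|---|---|---|
| Triangle inequality | Minkowski's inequality in $L^2$ | Triangle inequality in $\mathbb R^{mp}$ |
| $U=0$ implies $\mathcal P=\mathcal Q$ | Equality almost everywhere, then equality of pushforward measures | Two finite sums with identical terms |
| Marginals and sparsity | Separate lemma | The cells already used for Theorem 1 |
| Strictly finer topology | Two dimension cases, a sign change on a grid, a convergent subsequence, and a triangle inequality | One family and one set that is not closed |

For Theorem 1, the gain is in prerequisites. The equal-weight Euclidean formula, suitably weighted, covers the general case. For a reader who takes $L^2$ spaces and pushforwards for granted, the earlier proof also fits in a few lines, and we have not found a shorter or conceptually different one.

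For the topological statement, the proof has fewer steps and gives slightly more. It exhibits the full jump $2r$ at a fixed limit. The source paper obtains $2r$ between two moving mixtures and deduces an asymptotic lower bound of $r$ at a fixed limit. We do not treat its conditional approximation bounds, covariance expansions, or density-reduction results.

## AI USE STATEMENT

An AI system wrote this note. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

All definitions appear in Sections 2 and 3, and no claim depends on numerical computation.

## A COMPLETE PROOFS

### A.1 The metric theorem

*Proof of Theorem 1.* It suffices to check the axioms on any three mixtures. Form their cells and the vectors (2). Each atom's interval is a union of cells, and $Z_{\mathcal P}$ equals $\Phi(\mathcal P[k])$ on cell $k$. Hence, for $\mathcal P,\mathcal Q$ among the three,

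$$\mathcal P=\sum_k w_k\delta_{\mathcal P[k]},\qquad U^2(\mathcal P,\mathcal Q)=\sum_k w_k\|\Phi(\mathcal P[k])-\Phi(\mathcal Q[k])\|^2=\|z_{\mathcal P}-z_{\mathcal Q}\|^2. \tag{3}$$

By the second identity, $U$ is finite and symmetric, vanishes when $\mathcal P=\mathcal Q$, and satisfies the triangle inequality. If $U(\mathcal P,\mathcal Q)=0$, then $\mathcal P[k]=\mathcal Q[k]$ for all $k$, since $w_k>0$ and $\Phi$ is injective. The first identity then gives $\mathcal P=\mathcal Q$. □

### A.2 The ordered plan and its cost

*Proof of Proposition 2.* Form the cells of $\mathcal P$ and $\mathcal Q$. There are at most $(K-1)+(M-1)$ interior cuts, so $m\le K+M-1$. The entry $\pi^{\rm H}_{ij}$ is the sum of the $w_k$ for which $\mathcal P[k]=G_i$ and $\mathcal Q[k]=F_j$. Thus at most $m$ entries are nonzero, and the first identity in (3) gives the marginals $a$ and $b$. In particular, $D\le V$. Also,

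$$V^2(\mathcal P,\mathcal Q)=\sum_k w_k\,c_{\rm BW}(\mathcal P[k],\mathcal Q[k]). \tag{4}$$

By (3) and (4), $V\le U$ follows from $c_{\rm BW}\le c_\Phi$. This is a standard trace estimate, which also appears in the source paper's Lemma 6. Let $N=L_\Sigma^{\mathsf T}L_\Lambda$ have singular value decomposition $\sum_\ell s_\ell x_\ell y_\ell^{\mathsf T}$, with unit vectors $x_\ell,y_\ell$. Both $NN^{\mathsf T}=L_\Sigma^{\mathsf T}\Lambda L_\Sigma$ and $\Sigma^{1/2}\Lambda\Sigma^{1/2}$ are similar to $\Lambda\Sigma$. Therefore $\operatorname{tr}\big[(\Sigma^{1/2}\Lambda\Sigma^{1/2})^{1/2}\big]=\sum_\ell s_\ell$. Since $\|L_\Sigma-L_\Lambda\|_F^2=\operatorname{tr}\Sigma+\operatorname{tr}\Lambda-2\operatorname{tr}N$, we get

$$c_\Phi(G,F)-c_{\rm BW}(G,F)=2\sum_\ell s_\ell\,(1-x_\ell^{\mathsf T}y_\ell)\ge0.$$

Finally, (4) holds equally on the cells of any three mixtures. It expresses $V(\mathcal P,\mathcal Q)$ as the Euclidean norm of the nonnegative vector $\big(\sqrt{w_k}\,d_{\rm BW}(\mathcal P[k],\mathcal Q[k])\big)_k$. Applying the triangle inequality for $d_{\rm BW}$ in each coordinate, and then the one in $\mathbb R^m$, gives the triangle inequality for $V$. Symmetry and $V(\mathcal P,\mathcal P)=0$ follow from (4). If $V(\mathcal P,\mathcal Q)=0$, then $\mathcal P[k]=\mathcal Q[k]$ for all $k$, so $\mathcal P=\mathcal Q$ by (3). □

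### A.3 Discontinuity of every canonical ordering

The family below is the source paper's univariate example, padded with standard normal coordinates.

*Proof of Proposition 3.* Let $C\subset\mathbb R^2$ be the circle of radius $r$ about the origin. For $v=(x,y)\in C$, put

$$G_v=\mathcal N\big(xe_1,\ \operatorname{diag}((2r+y)^2,1,\dots,1)\big),\qquad \mathcal P_v=\tfrac12\delta_{G_v}+\tfrac12\delta_{G_{-v}}.$$

The covariances are diagonal and $2r+y>0$, so $c_\Phi(G_v,G_{v'})=c_{\rm BW}(G_v,G_{v'})=\|v-v'\|^2$.

Let $E$ be the set of $v\in C$ for which $G_v$ comes first in the list of $\mathcal P_v$. Since $\mathcal P_v=\mathcal P_{-v}$, exactly one of $v$ and $-v$ lies in $E$. Thus $E$ and $-E$ are nonempty and partition $C$. If $E$ were closed, then $-E$ would be closed too, contradicting the connectedness of $C$. So some sequence $v_n\in E$ converges to a point $v\in C\setminus E$.

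The list of $\mathcal P_{v_n}$ is $(G_{v_n},G_{-v_n})$, while that of $\mathcal P_v$ is $(G_{-v},G_v)$. Hence

$$U(\mathcal P_{v_n},\mathcal P_v)=V(\mathcal P_{v_n},\mathcal P_v)=\|v_n+v\|\to2r.$$

Matching $G_{\pm v_n}$ with $G_{\pm v}$ gives $D(\mathcal P_{v_n},\mathcal P_v)\le\|v_n-v\|\to0$. Take $\mathcal Q_n=\mathcal P_{v_n}$ and $\mathcal Q_\star=\mathcal P_v$. The topologies of $U$ and $V$ are finer than that of $D$ by Proposition 2, and this sequence shows that they are strictly finer. □
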